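\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{hypo}{Hypothesis}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{A Short Proof of Universality for a Structure Preserving\\
Approximation of Semiconcave Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kunisch and V\'asquez-Varas parametrize semiconcave functions by a regularized
minimum of finitely many smooth components. Their main theorem states that this
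parametrization approximates every Lipschitz semiconcave function in $C(\Ob)$
and in $W^{1,p}(\Omega)$, $p\in[1,\infty)$, with an arbitrarily small increase of
the Lipschitz and semiconcavity constants. We derive this theorem from a single
averaging formula. The proof needs no representation as an infimum, no extension
beyond the domain and no $BV$ estimates, and it shows that the number of
components can be prescribed. A separate short argument shows that, if this
number may grow, the Hessians of the components can in addition be kept bounded.
\end{abstract}

\section{Introduction}

The subject of this note is a universal approximation theorem for semiconcave
functions. Let $\Omega\subset\R^d$ be nonempty, open, bounded and convex, and let
$C>0$. A function $v\in C(\Ob)$ is called $C$-semiconcave when
\[
x\mapsto v(x)-\frac C2|x|^2
\]
is concave. The value functions of many optimal control problems have this
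property \cite{CS}, and optimal feedback laws are computed from their gradients.
One therefore wants approximations whose gradients converge and whose
semiconcavity constants stay under control, see \cite{KV24}.

Kunisch and V\'asquez-Varas \cite{KV} proposed to use a regularized minimum of $n$
components, each taken from a parametrized family that is asymptotically dense in
$C^2(\Ob)$. Their main result, \cite[Theorem 4.2]{KV}, is the universality of this
parametrization. To prove it they write $v$ as an infimum of paraboloids and
extract a finite subfamily (Theorem 2.1 and Proposition 2.1 there), estimate two
derivatives of the regularized minimum (Propositions 2.2 and 2.3), and control the
gradient error by an interpolation inequality and a $BV$ bound, which rests on a
semiconcave extension to $\R^d$ (Proposition 4.1, Lemma 4.1 and Theorem 4.1).

We prove the same theorem without these steps. The idea is to smooth $v$ before
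parametrizing it. Averaging the functions $x\mapsto v((1-t)x+ty)$ over
$y\in\Omega$ gives a function which is smooth up to the boundary and whose
Lipschitz and semiconcavity constants are no larger than those of $v$. One
component approximates this function in $C^2(\Ob)$, and the regularized minimum of
$n$ copies of a component is that component plus a small constant. Beyond calculus
we use only dominated convergence and Rademacher's theorem, according to which a
Lipschitz function on an open subset of $\R^d$ is differentiable almost everywhere
\cite{EG}.

The tools are classical, and our contribution is the observation that they
suffice. That mollification preserves semiconcavity away from the boundary follows
from \cite[Proposition 1.3.3]{CS}; this fact is used in \cite{KV24} and within the
$BV$ estimate of \cite{KV}. Combining a mollification with a contraction of the
domain is a standard way to reach the boundary, see for instance \cite{BGS,ErnG}.
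Related universality results start, as \cite{KV} does, from a finite envelope.
Log-sum-exp networks for convex functions are treated in \cite{CGP}. Finite and
smoothed maxima for generalized convex functions and their gradients are treated
in \cite{Neh}. Rates in $W^{1,p}$ for semiconvex functions of class $C^{1,1}$ are
obtained in \cite{PK} from tangent planes and a quadratic shift. Smooth maxima
that preserve convexity and Lipschitz constants appear in \cite{Az}.

Section \ref{sec:param} recalls the parametrization, and Section \ref{sec:approx}
proves the theorem. Section \ref{sec:hess}, which is not needed for that proof,
adds a two-sided bound on the Hessians of the components. Section \ref{sec:concl}
contains the conclusions.

Our notation is as follows. We write $|\cdot|$ for the Euclidean norm and the
associated operator norm, $I$ for the identity matrix,
$\mathbf 1=(1,\dots,1)$, and $D$ for the diameter of $\Omega$. Symmetric matrices
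are ordered as quadratic forms. For $p\in[1,\infty)$ and $u$ Lipschitz on $\Ob$ we
set
\[
\norm{u}_p=\norm{u}_{C(\Ob)}+\norm{\nabla u}_{L^p(\Omega;\R^d)} .
\]
As $\Omega$ is bounded, convergence in $C^1(\Ob)$ implies convergence in this
norm. As $\Omega$ is convex, $u\in C^1(\Ob)$ is $L$-Lipschitz if and only if
$|\nabla u|\le L$, and $u\in C^2(\Ob)$ is $C$-semiconcave if and only if
$\nabla^2u\le CI$. Our normalization of $C$ is that of the introduction and the
proofs of \cite{KV}. Definition 2.1 there omits the factor $\frac12$; to cover
that convention, apply our results with $2C$ in place of $C$.

\section{The parametrization}\label{sec:param}

For each $\eps>0$ let $g_\eps\in C^1(\R)$ be a convex function with
\begin{equation}\label{eq:g}
0\le g_\eps'(s)\le1\quad\text{and}\quad|g_\eps(s)-\max\{s,0\}|\le\eps
\qquad\text{for all }s\in\R .
\end{equation}
Every regularization admitted in \cite[(2.12)]{KV} has these properties. Put
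$\mu_\eps(r,s)=s-g_\eps(s-r)$. The regularized minimum $\psi_{n,\eps}(a)$ of
$a\in\R^n$ is defined by
\begin{equation}\label{eq:psi}
\psi_{1,\eps}(a)=a_1,\qquad
\psi_{i+1,\eps}(a)=\mu_\eps\big(\psi_{i,\eps}(a),a_{i+1}\big),\quad i=1,\dots,n-1 .
\end{equation}

\begin{lemma}\label{lem:psi}
For all $a\in\R^n$ and $b\in\R$,
\begin{equation}\label{eq:shift}
\psi_{n,\eps}(a+b\mathbf 1)=\psi_{n,\eps}(a)+b
\qquad\text{and}\qquad
\big|\psi_{n,\eps}(a)-\min_i a_i\big|\le(n-1)\eps .
\end{equation}
\end{lemma}

\begin{proof}
We have $\mu_\eps(r+b,s+b)=\mu_\eps(r,s)+b$, and \eqref{eq:g} gives
$|\mu_\eps(r,s)-\min\{r,s\}|\le\eps$. Since $\min\{r,s\}$ is $1$-Lipschitz in $r$,
both claims follow from \eqref{eq:psi} by induction.
\end{proof}

For $m\in\N$ let $\Theta_m$ be a finite dimensional normed space and let
$\xi_m:\Theta_m\to C^2(\Ob)$ be continuous. The parametrization of \cite{KV} is
\begin{equation}\label{eq:V}
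V_{n,m,\eps}(\theta)=\psi_{n,\eps}\big(\xi_m(\theta^1),\dots,\xi_m(\theta^n)\big),
\qquad\theta=(\theta^1,\dots,\theta^n)\in\Theta_m^n .
\end{equation}
We call the functions $\xi_m(\theta^i)$ its components.

\section{Approximation}\label{sec:approx}

The assumption on the components is \cite[Hypothesis 4.1]{KV}.

\begin{hypo}\label{hyp}
Every $\phi\in C^2(\Ob)$ is the limit in $C^2(\Ob)$, as $m\to\infty$, of a sequence
$\xi_m(\theta_m)$ with $\theta_m\in\Theta_m$.
\end{hypo}

Fix a nonnegative $\rho\in C^\infty(\R^d)$ with compact support in $\Omega$ and
integral $1$. For $v\in C(\Ob)$ and $t\in(0,1)$ define
\begin{equation}\label{eq:vt}
v_t(x)=\int_\Omega v\big((1-t)x+ty\big)\,\rho(y)\,dy,\qquad x\in\Ob .
\end{equation}
The argument of $v$ lies in $\Omega$ because $\Omega$ is open and convex.

\begin{lemma}\label{lem:avg}
Let $v$ be $C$-semiconcave and $L$-Lipschitz on $\Ob$. Then $v_t$ belongs to
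$C^\infty(\Ob)$, is $L$-Lipschitz and is $(1-t)^2C$-semiconcave. Moreover,
$\norm{v_t-v}_p\to0$ as $t\to0^+$ for each $p\in[1,\infty)$.
\end{lemma}

\begin{proof}
For fixed $y\in\Omega$ the function $x\mapsto v((1-t)x+ty)$ is $L$-Lipschitz and
differs from $v$ by at most $tLD$. It is also $(1-t)^2C$-semiconcave, being the sum
of a concave function and $\frac C2|(1-t)x+ty|^2$. These three properties pass to
the average $v_t$.

The substitution $z=(1-t)x+ty$ gives
\[
v_t(x)=t^{-d}\int_\Omega v(z)\,\rho\Big(\frac{z-(1-t)x}{t}\Big)\,dz ,
\]
and the right-hand side is a smooth function of $x\in\R^d$. We differentiate it,
return to the variable $y$, and use $\int_\Omega\nabla\rho\,dy=0$ to find
\[
\nabla v_t(x)=-(1-t)\int_\Omega\frac{v(x+t(y-x))-v(x)}{t}\,\nabla\rho(y)\,dy .
\]
The difference quotient is bounded by $LD$. If $v$ is differentiable at
$x\in\Omega$, dominated convergence and an integration by parts in $y$ therefore
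yield
\[
\lim_{t\to0^+}\nabla v_t(x)
=-\int_\Omega\big(\nabla v(x)\cdot(y-x)\big)\nabla\rho(y)\,dy=\nabla v(x).
\]
By Rademacher's theorem this holds almost everywhere. Since
$|\nabla v_t-\nabla v|\le2L$, the convergence also holds in $L^p(\Omega;\R^d)$.
\end{proof}

The following statement is \cite[Theorem 4.2]{KV}, with the last sentence added.

\begin{theo}\label{thm:main}
Assume Hypothesis \ref{hyp}, and let $v$ be $C$-semiconcave and $L$-Lipschitz on
$\Ob$. Given $p\in[1,\infty)$ and $\delta>0$, there are $\eps>0$, $m,n\in\N$ and
$\theta\in\Theta_m^n$ such that $u=V_{n,m,\eps}(\theta)$ is $(L+\delta)$-Lipschitz,
is $(C+\delta)$-semiconcave, and satisfies
\begin{equation}\label{eq:main}
\norm{u-v}_{C(\Ob)}+\norm{\nabla u-\nabla v}_{L^p(\Omega;\R^d)}\le\delta .
\end{equation}
One may take any sufficiently large $m$, and then any $n\ge1$ and $\eps>0$ with
$(n-1)\eps\le\delta/2$.
\end{theo}

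\begin{proof}
By Lemma \ref{lem:avg} we can fix $t$ with $\norm{v_t-v}_p<\delta/2$, and we have
$|\nabla v_t|\le L$ and $\nabla^2v_t\le CI$. Hypothesis \ref{hyp} provides functions
$w_m=\xi_m(\theta_m)$ converging to $v_t$ in $C^2(\Ob)$. For all large $m$ they
satisfy
\[
\norm{w_m-v}_p\le\delta/2,\qquad|\nabla w_m|\le L+\delta,\qquad
\nabla^2w_m\le(C+\delta)I .
\]
Take $\theta=(\theta_m,\dots,\theta_m)$. By Lemma \ref{lem:psi},
\[
u=w_m+\psi_{n,\eps}(0)\qquad\text{with}\qquad
|\psi_{n,\eps}(0)|\le(n-1)\eps\le\delta/2 .
\]
Hence \eqref{eq:main} holds, and $u$ has the same gradient and Hessian as $w_m$.
\end{proof}

\section{Components with bounded Hessians}\label{sec:hess}

Theorem \ref{thm:main}, like its original, places no lower bound on the Hessians
of the components. Those chosen above cannot stay bounded as $\delta\to0^+$ unless
$\nabla v$ is Lipschitz. In \cite[(2.28)]{KV}, however, the quantity
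$\max_i\max_{\Ob}|\nabla^2\xi_m(\theta^i)|$ is proposed as a means of controlling the
semiconcavity constant, so it is useful to know that it too can be kept below
$C+\delta$. For this we use tangent paraboloids as in \cite{KV,PK}, but attach them
to $v_t$ instead of $v$.

We first need more information on $\psi_{n,\eps}$. Except for \eqref{eq:mean}, the
next lemma is contained in \cite[Proposition 2.2]{KV}.

\begin{lemma}\label{lem:weights}
The function $\psi_{n,\eps}$ is of class $C^1$, concave, and nondecreasing in each
variable. Its partial derivatives $q_1,\dots,q_n$ are nonnegative, have sum $1$, and
satisfy
\begin{equation}\label{eq:mean}
\sum_{i=1}^nq_i(a)\,a_i\le\min_i a_i+2(n-1)\eps\qquad\text{for all }a\in\R^n .
\end{equation}
\end{lemma}

\begin{proof}
The function $\mu_\eps$ is $C^1$, concave and nondecreasing in both variables, and
the recursion \eqref{eq:psi} preserves these properties. Differentiating the
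identity in \eqref{eq:shift} with respect to $b$ gives $\sum_iq_i=1$. By concavity,
$\sum_iq_i(a)a_i\le\psi_{n,\eps}(a)-\psi_{n,\eps}(0)$, and the inequality in
\eqref{eq:shift} now gives \eqref{eq:mean}.
\end{proof}

\begin{theo}\label{thm:hess}
Let $v$, $p$ and $\delta$ be as in Theorem \ref{thm:main}, and assume Hypothesis
\ref{hyp} only for quadratic polynomials $\phi$. Then there are $\eps>0$,
$m,n\in\N$ and $\theta\in\Theta_m^n$ such that $u=V_{n,m,\eps}(\theta)$ is
$(L+\delta)$-Lipschitz, is $(C+\delta)$-semiconcave, satisfies \eqref{eq:main}, and
\begin{equation}\label{eq:hess}
|\nabla^2\xi_m(\theta^i)-CI|\le\delta\quad\text{on }\Ob,\qquad i=1,\dots,n .
\end{equation}
\end{theo}

\begin{proof}
Fix $t$ such that $w=v_t$ satisfies $\norm{w-v}_p<\delta$. By Lemma \ref{lem:avg} we
have $cI\le CI-\nabla^2w\le MI$ on $\Ob$, with $c=C-(1-t)^2C>0$ and some finite $M$.
For $h>0$ choose $y_1,\dots,y_n\in\Ob$ such that every point of $\Ob$ is within
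distance $h$ of one of them. Set $\eps=h^2/n$ and
\[
\phi_i(x)=w(y_i)+\nabla w(y_i)\cdot(x-y_i)+\frac C2|x-y_i|^2,\qquad
u_h=\psi_{n,\eps}(\phi_1,\dots,\phi_n).
\]
The function $e_i=\phi_i-w$ and its gradient vanish at $y_i$, and
$cI\le\nabla^2e_i\le MI$. Taylor's formula gives
$\frac c2|x-y_i|^2\le e_i(x)\le\frac M2|x-y_i|^2$ and
$|\nabla e_i(x)|\le M|x-y_i|$. Consequently, on $\Ob$,
\[
0\le\min_ie_i\le\frac M2h^2\qquad\text{and}\qquad
|\nabla e_i|^2\le\frac{2M^2}{c}\,e_i .
\]
Write $e=(e_1,\dots,e_n)$. By Lemma \ref{lem:psi} we have $u_h-w=\psi_{n,\eps}(e)$ and
$|u_h-w|\le(\frac M2+1)h^2$. The chain rule, Jensen's inequality and \eqref{eq:mean}
give
\begin{equation}\label{eq:C1}
|\nabla u_h-\nabla w|^2=\Big|\sum_iq_i(e)\nabla e_i\Big|^2
\le\frac{2M^2}{c}\sum_iq_i(e)\,e_i\le\frac{M^2(M+4)}{c}\,h^2 .
\end{equation}
Thus $u_h\to w$ in $C^1(\Ob)$ as $h\to0^+$. We fix $h$, and with it $n$ and $\eps$,
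such that $\norm{u_h-v}_p<\delta$ and $\max_{\Ob}|\nabla u_h|<L+\delta$.

Now choose $\theta_m=(\theta_m^1,\dots,\theta_m^n)$ with
$\xi_m(\theta_m^i)\to\phi_i$ in $C^2(\Ob)$ for each $i$. Since $\psi_{n,\eps}$ is
$C^1$, we have $V_{n,m,\eps}(\theta_m)\to u_h$ in $C^1(\Ob)$. For large $m$ the choice
$\theta=\theta_m$ therefore gives \eqref{eq:main}, \eqref{eq:hess} and the Lipschitz
bound. Finally, with $Q(x)=\frac{C+\delta}{2}|x|^2$, Lemma \ref{lem:psi} shows that
\[
u-Q=\psi_{n,\eps}\big(\xi_m(\theta^1)-Q,\dots,\xi_m(\theta^n)-Q\big).
\]
The arguments are concave by \eqref{eq:hess}, and $\psi_{n,\eps}$ is concave and
nondecreasing. Hence $u-Q$ is concave.
\end{proof}

\begin{rem}
When paraboloids are used, the Lipschitz bound does require an argument such as
\eqref{eq:C1}. The proof of \cite[Theorem 4.2]{KV} treats a finite minimum of tangent
paraboloids of $v$ as $L$-Lipschitz, which it need not be. For $v(x)=Lx$ on $(-1,1)$
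this minimum is $Lx+\frac C2\min_i(x-y_i)^2$, and its slope exceeds $L$ just to the
right of each $y_i<1$. Neither of the proofs above uses that step.
\end{rem}

\section{Conclusions}\label{sec:concl}

The universality of \eqref{eq:V}, including the bounds $L+\delta$ and $C+\delta$,
follows from the average \eqref{eq:vt} and one application of Hypothesis \ref{hyp},
whatever the number of components. Distinct components become useful when their
Hessians are required to stay bounded, and nearly quadratic ones then suffice. The
results of \cite{KV} on active sets and on error bounds for a given finite minimum
address other questions and have not been reconsidered here.

\end{document}
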